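# The sample complexity of tour length estimation and districting for the planar TSP

Claude

*Autonomous unpublished manuscript*

A planner who divides a territory among vehicles must predict tour lengths from incomplete data. We determine how accurately this can be done for the Euclidean travelling salesman problem in the unit square, with no assumption on the pattern of demand. Suppose that each of at most $N$ customers is observed independently with a known probability $p\le 1/2$. For large $N$, the minimax expected additive error in the optimal tour length is $\sqrt{N/(1+p\log N)}$, up to absolute constants. Thus, for fixed small $\varepsilon$, order $N/(\varepsilon^2\log N)$ observations are necessary and sufficient for an error of $\varepsilon\sqrt N$. The same rate is attainable for balancing the workloads of a power diagram with given depots, and is unimprovable already for one pair of depots. For demand drawn from an unknown distribution, we find the required sample size up to a factor of order $\log^2(1/\varepsilon)$, and show that the Wasserstein-robust estimate with any preset radius needs order $N$ observations in the worst case. The lower bound embeds an error-correcting code in a tour by means of a circle packing.

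## 1 Introduction

Service districts are usually drawn before most of the customers are known. Carlsson and Behroozi [3] address this difficulty by maximizing the asymptotic tour length over all distributions within a given Wasserstein distance of the data. In their main experiment, 50 locations sampled from a population of 1704 are used to balance four tours through the whole population. They also prove consistency for a fixed density as the sample grows. This leaves a basic question: what fraction of the customers must be seen before *any* method can predict and balance the workloads?

In this paper, we answer that question up to constant factors. A tour through $N$ points of the unit square has length $O(\sqrt N)$, and we measure additive errors on this scale. When each customer is observed independently with a known probability $p\le1/2$ and $N$ is large, the best possible worst-case error has order

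$$\rho(N,p):=\sqrt{\frac{N}{1+p\log N}}\,. \tag{1}$$

Two consequences stand out. First, a vanishing fraction of the customers suffices: an error of $o(\sqrt N)$ is achievable exactly when $p\log N\to\infty$. Second, accuracy improves very slowly beyond that threshold. Even after seeing half of the customers, every method has worst-case error at least of order $\sqrt{N/\log N}$, regardless of computing power.

Section 2 defines the model and collects the known results that we use. Section 3 constructs an estimator attaining (1) in all convex districts at once, and Section 4 proves the matching lower bound. Section 5 treats districting, demand drawn from a distribution, and the Wasserstein estimate.

### 1.1 Related work

Our question comes from vehicle routing, and our methods from statistics and complexity theory.

#### 1.1.1 Continuous approximation and robust districting

The Beardwood–Halton–Hammersley (BHH) theorem [1] approximates the length of a tour through $N$ draws from a fixed density $f$ by $\beta\sqrt N\iint\sqrt f\,dA$. Robust versions maximize this expression under moment constraints [4] or a Wasserstein constraint [3]. Liu and Liu [17] recently found scaling laws for the latter problem. We study the tour length itself, and to our knowledge its minimax estimation error has not been determined before. Our estimator uses the patching argument of Karp [12].

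#### 1.1.2 Estimating the unseen

Extrapolation from a sample goes back to Good and Toulmin [10]. Orlitsky, Suresh and Wu [19] and Valiant and Valiant [24] showed that $n$ observations predict species counts up to a horizon of order $n\log n$. The closest precedents for our theorem concern the number of distinct elements in a population of size $N$. Wu and Yang [25] showed that error $\varepsilon N$ takes order $N\log(1/\varepsilon)/\log N$ samples, for fixed small $\varepsilon$. Polyanskiy and Wu [20] showed that the normalized error is polynomially small in $N$ for fixed $p$. We borrow the use of polynomial approximation and of analytic functions on a disc from this literature. A tour length is not a sum over individual locations, however, and (1) shows that its dependence on $\varepsilon$ is exponentially worse.

#### 1.1.3 Lower bounds for geometric optimization

Sublinear estimates of tour and spanning tree costs have been studied with distance queries [5] and with range queries, alone or combined with samples [15]. Our observer makes no queries. The lower bound uses the exclusive-or gadget of Garey, Johnson and Tarjan [9], and the local indistinguishability of sparse linear systems, as in Bogdanov, Obata and Trevisan [2]. Running about $1/\varepsilon$ wires through a block of side $1/\varepsilon$ is familiar from conditional lower bounds on running time [13]. Our bound is unconditional.

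### 1.2 Notational conventions

Throughout, $\mathcal R=[0,1]^2$, and $\mathsf{TSP}(A)$ is the length of a shortest closed tour through $A$, with $\mathsf{TSP}(\emptyset)=0$. The perimeter of a convex set $D$ is $\operatorname{per}(D)$, and the side length of a square $Q$ is $\ell(Q)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $N_0$ is a sufficiently large absolute constant.

## 2 Preliminaries

**Definition 1** (Minimax error). A *population* is a finite multiset $X$ of points of $\mathcal R$, called customers. A *$p$-sample* $S$ retains each customer independently with probability $p$. We set

$$\mathcal E(N,p)=\inf_{\hat T}\ \sup_{|X|\le N}\mathbf E\,\bigl|\hat T(S)-\mathsf{TSP}(X)\bigr|,$$

where $\hat T$ ranges over all estimators, possibly randomized, that know $N$ and $p$.

Allowing coincident customers is only a convenience, since an estimator can give each observed customer an arbitrarily small independent displacement. When forming subsets, we treat coincident customers as distinct.

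**Lemma 2.** *The following hold for finite multisets in the plane.*

1. *$\mathsf{TSP}$ is monotone under inclusion, and $\mathsf{TSP}(A\cup B)\le \mathsf{TSP}(A)+\mathsf{TSP}(B)+2\operatorname{dist}(A,B)$ for nonempty $A,B$.*
2. *If $A$ lies in a square $Q$, then $\mathsf{TSP}(A)\le C\ell(Q)\sqrt{|A|}$.*
3. *If $A$ lies in a square that is partitioned into convex polygonal sets $D_1,\dots,D_m$, then*
$$\Bigl|\mathsf{TSP}(A)-\sum_i\mathsf{TSP}(A\cap D_i)\Bigr|\le3\sum_i\operatorname{per}(D_i).$$

*Proof.* These facts are standard [12, 22]. Section A of the supplement proves the form of statement 3 given here. □

The lower bound uses two classical theorems. The first is the Koebe–Andreev–Thurston theorem for the torus; see [6, 23].

**Theorem 3** (Periodic circle packing). *Consider a finite simplicial triangulation of the torus, lifted to the plane. There are discs with disjoint interiors, one for each lifted vertex, such that two discs touch exactly when their vertices are adjacent. The deck transformations act on the discs as the translations of a lattice of rank two.*

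The second says that $(3,6)$-regular parity-check codes can have linear minimum distance [8].

**Theorem 4** (Gallager). *There is $\gamma>0$ such that, for every sufficiently large multiple $k$ of $6$, some $k\times(k/2)$ matrix over $\mathbb F_2$ has six ones in each column and has every set of at most $\gamma k$ rows linearly independent.*

## 3 Estimating workloads from a sample

**Theorem 5.** *Let $N\ge N_0$ and $0<p\le1/2$. From a $p$-sample one can compute estimates $\hat T(D)$ such that, for every population with $|X|\le N$,*

$$\mathbf E\sup_{D\subseteq\mathcal R\ \mathrm{convex}}\bigl|\hat T(D)-\mathsf{TSP}(X\cap D)\bigr|\le C\rho(N,p).$$

We will write the tour length as a sum of bounded corrections, one for each square of a quadtree. Squares with many customers contribute little in total. The difficulty is that the sample does not reveal which squares these are. We therefore need an estimate that is unbiased on lightly populated squares and has bounded mean on all others.

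### 3.1 Extrapolating a bounded function

**Lemma 6.** *For every integer $K\ge1$ and $0<p\le 1$ there are weights $\omega(0),\omega(1),\dots$ with the following property. Given any function $g$ of finite multisets with $|g|\le1$, set*

$$\hat g(S)=\sum_{U\subseteq S,\ |U|\le K}p^{-|U|}\,g(U)\,\omega(|S|-|U|). \tag{2}$$

*Then $|\hat g|\le e^{131K/p}$. If $S$ is a $p$-sample of $A$, then $\mathbf E\hat g(S)=g(A)$ when $|A|\le K$, and $|\mathbf E\hat g(S)|\le1$ otherwise.*

*Proof.* In the manner of approximate inclusion–exclusion [11], we combine prescribed integer zeros with a decaying factor. Define the entire function

$$\phi(y)=\prod_{j=1}^K\Bigl(1-\frac yj\Bigr)\cdot\left(\frac{\sin\sqrt{6y/K}}{\sqrt{6y/K}}\right)^{4K}=\sum_{i\ge0}\phi_iy^i.$$

Let $(m)_j$ be the falling factorial, and let $s_{ij}\ge0$ be the Stirling numbers, so that $m^i=\sum_{j\le i}s_{ij}(m)_j$. With $\tau=2/p-1\ge1$, put

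$$\omega(m)=2^{-m}\sum_{i\ge0}\phi_i\sum_{j\le i}s_{ij}\tau^j(m)_j. \tag{3}$$

The inner sum is at most $(\tau m)^i$, so the series converges absolutely.

If $M$ is binomial with parameters $y,p$, then $\mathbf E[2^{-M}\tau^j(M)_j]=(1-p/2)^y(y)_j$. Hence $\mathbf E\omega(M)=(1-p/2)^y\phi(y)$. Conditioning on $U\subseteq S$ in each term of (2) gives

$$\mathbf E\hat g(S)=\sum_{U\subseteq A,\ |U|\le K}g(U)\,(1-p/2)^{|A|-|U|}\,\phi(|A|-|U|). \tag{4}$$

We have $\phi(0)=1$ and $\phi(1)=\dots=\phi(K)=0$. If $|A|\le K$, only $U=A$ contributes, and (4) equals $g(A)$. If $|A|>K$, a size $u=|U|$ can contribute only when $y=|A|-u>K$. Its contribution is then at most

$$\binom{y+u}{u}|\phi(y)|\le\Bigl(\frac{2ey}{K}\Bigr)^K\Bigl(\frac{ey}{K}\Bigr)^K\Bigl(\frac K{6y}\Bigr)^{2K}\le2^{-K}$$

in absolute value. Summing over $u$ gives at most $(K+1)2^{-K}\le1$.

It remains to bound $\hat g$. For $x>0$, the inequalities $1+x\le e^{\sqrt x}$ and $\sinh x\le xe^x$ give

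$$\sum_i|\phi_i|x^i\le\prod_{j=1}^K\Bigl(1+\frac xj\Bigr)\cdot e^{4\sqrt{6Kx}}\le e^{12\sqrt{Kx}}.$$

Therefore $|\omega(m)|\le2^{-m}e^{17\sqrt{Km/p}}$. Since $u!\le K^u$ for $u\le K$, we also have

$$\sum_{u\le K}\binom mu p^{-u}\le\sum_{u\le K}\frac{(Km/p)^u}{(u!)^2}\le e^{2\sqrt{Km/p}}.$$

With $m=|S|$, it follows that $|\hat g(S)|\le2^{K-m}e^{19\sqrt{Km/p}}$. The maximum over $m\ge0$ is at most $2^K\exp(361K/(4p\log2))\le e^{131K/p}$. □

### 3.2 The estimator

Use dyadic squares that are half-open where necessary, so that each level partitions $\mathcal R$. Let $h$ be the power of two in $[N^{-1/4},2N^{-1/4})$, and call the squares of side $h$ *patches*. For a dyadic square $Q$ with children $Q_1,\dots,Q_4$ and for $A\subseteq Q$, define

$$\Delta_Q(A)=\mathsf{TSP}(A)-\sum_{i=1}^4\mathsf{TSP}(A\cap Q_i).$$

Lemma 2 gives $|\Delta_Q|\le24\ell(Q)$, however large $A$ is.

> **Algorithm 1.**
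>
> **Input:** A $p$-sample $S$ and the numbers $N,p$.
>
> **Output:** Workload estimates $\hat T(D)$.
>
> 1. Set $K=\lfloor p\log N/1310\rfloor$. If $K=0$, set $\hat T_P=0$ for every patch $P$.
> 2. Otherwise set $\hat T_P=\sum_Q\hat\Delta_Q(S\cap Q)$, using (2) and (3). The sum is over dyadic squares $Q\subseteq P$ with $\ell(Q)\ge1/N$.
> 3. Return $\hat T(D)=\sum_{P\subseteq D}\hat T_P$.

The algorithm only solves travelling salesman problems with at most $K=O(\log N)$ points.

*Proof of Theorem 5.* We first show that

$$\mathbf E\sum_P\bigl|\hat T_P-\mathsf{TSP}(X\cap P)\bigr|\le C\rho(N,p). \tag{5}$$

If $K=0$, the sum is at most $C\sqrt N\le C\rho(N,p)$ by Lemma 2 and Cauchy–Schwarz. Suppose that $K\ge1$.

The sum of $\Delta_Q(X\cap Q)$ within $P$ telescopes to $\mathsf{TSP}(X\cap P)$, less the tours in squares of side below $1/N$. Over all patches, those tours have total length at most $\sqrt2$. By Lemma 6, the estimate for $Q$ is unbiased unless $|X\cap Q|>K$, and its bias is always at most $48\ell(Q)$. At most $\min\{4^j,N/K\}$ squares of side $2^{-j}$ have more than $K$ customers. The absolute biases of the $\hat T_P$ therefore sum to at most

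$$\sqrt2+48\sum_{j\ge0}2^{-j}\min\{4^j,N/K\}\le C\sqrt{N/K}\le C\rho(N,p).$$

Our choice of $K$ gives $|\hat\Delta_Q|\le24\ell(Q)N^{1/10}$. Estimates at the same level are independent, so the contribution of one level to $\hat T_P$ has standard deviation at most $24hN^{1/10}$. There are $O(\log N)$ levels and $h^{-2}$ patches. The standard deviations of the $\hat T_P$ thus sum to at most $CN^{7/20}\log N$. Since $\rho(N,p)\ge\sqrt{N/(1+\log N)}$, this proves (5).

Now let $D$ be convex. Splitting $X\cap D$ among the patches changes its tour length by at most $12/h$. Only $O(1/h)$ patches meet both $D$ and its complement, because $\operatorname{per}(D)\le4$. By Cauchy–Schwarz, their tours have total length at most $C\sqrt{Nh}$. Hence

$$\sup_D\bigl|\hat T(D)-\mathsf{TSP}(X\cap D)\bigr|\le\sum_P\bigl|\hat T_P-\mathsf{TSP}(X\cap P)\bigr|+CN^{3/8}, \tag{6}$$

and the theorem follows from (5). □

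## 4 Worst-case populations

**Theorem 7.** *For all $N\ge N_0$ and $0<p\le1/2$,*

$$c\,\rho(N,p)\le\mathcal E(N,p)\le C\rho(N,p).$$

Theorem 5 supplies the upper bound. For the lower bound, we first build point sets whose tour length reflects the number of violated constraints in a grid of linear equations. We then hide each right-hand side in the parity of a row of customers. Gallager's matrices ensure that the few parities disclosed by the sample say nothing about solvability.

### 4.1 Encoding linear equations in a tour

Give every cell of the infinite square grid five *program bits* $y,a,f_{\mathsf w},f_{\mathsf e},f_{\mathsf n}$. Give every side a *wire bit*, shared by the two adjacent cells. A cell with west, east, south and north wire bits $\mathsf w,\mathsf e,\mathsf s,\mathsf n$ is *satisfied* if

$$\mathsf e\equiv\mathsf w+y+a\mathsf s\pmod2,\qquad f_{\mathsf w}\mathsf w=f_{\mathsf e}\mathsf e=0,\qquad \mathsf n=\mathsf s\ \text{ unless }f_{\mathsf n}=1. \tag{7}$$

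A *program* $z$ specifies the program bits in an $L\times L$ window, with all program bits outside it equal to zero. Let $\operatorname{viol}(z)$ be the least number of unsatisfied cells in the window, over all choices of wire bits. If $\operatorname{viol}(z)=0$, then every cell of the plane can be satisfied, by continuing the wires straight outside the window.

**Lemma 8.** *For every $L$ there are a set $F$ of at most $CL^2$ points and one further point, called a site, for each program bit of the window. All lie in a square of side $CL$, and each point $v$ has a weight $0<r_v\le C$. Let $X_z$ consist of $F$ and the sites whose bits equal $1$, and let $\Lambda(z)=2\sum_{v\in X_z}r_v$. Then:*

1. *For every program, $\mathsf{TSP}(X_z)\ge\Lambda(z)+c\operatorname{viol}(z)-CL$.*
2. *If $z$ differs in $d$ bits from a program $z'$ with $\operatorname{viol}(z')=0$, then $\mathsf{TSP}(X_z)\le\Lambda(z)+C(L+d)$.*

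*Proof.* We construct one periodic configuration, independent of $L$ and $z$, and then restrict it to the window.

*Step 1: a planar system of equations.* In a cell, draw a circuit of AND and NOT gates that tests (7), with the four wire inputs on the four sides. Remove crossings by the standard planar crossover [18]. This computes $u=x\oplus x'$, then $x\oplus u$ and $u\oplus x'$, with each exclusive-or drawn as a planar circuit of four NAND gates.

Contract each wire, with its branches, to a $0/1$ variable. Replace a NOT gate by the integer equation $x_1+x_2=1$. Replace an AND gate by

$$x_1+u_0+u_1=1,\qquad x_2+u_0+u_2=1,\qquad x_3+u_0+u_1+u_2=1,$$

where the $u_i$ are new $0/1$ variables. These equations are solvable exactly when $x_3=x_1x_2$. Their incidence graph is planar with the $x_i$ outside: place the equations on a triangle around $u_0$, and put $u_1,u_2$ on two of its sides. Finally, impose $x=1$ at the output and $x=z_j$ at the input for each program bit $z_j$.

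Repeating this drawing gives a periodic plane graph whose nodes are variables and equations. For given wire bits, the equations of a cell are solvable exactly when the cell is satisfied.

*Step 2: streets.* View this graph on the torus $\mathbb R^2/\mathbb Z^2$. Start with a generic horizontal circle and push out a thin finger to each node in turn. We obtain a simple closed curve through every node, such that all edges at a node leave on the same side of the curve. Elsewhere it crosses edges transversally, finitely many times. Its lifts are disjoint two-way infinite curves, which we call *streets*.

*Step 3: a periodic plane graph $G$.* Make the following replacements along the streets.

- An equation with $r$ variables becomes a *fan*: a path $v_0\cdots v_r$ along the street, and a *hub* adjacent to every $v_i$. The hub lies on the side opposite to the equation's edges. The $r$ path edges are called *arcs*, and the equation's edges are attached to them in order. For an equation $x=z_j$, the hub is the site of $z_j$.
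- A variable becomes two parallel arcs. All its edges are attached to the arc on their side.
- A crossing of a street with an edge becomes two parallel arcs, with one half of the edge attached to each.
- Consecutive gadgets on a street are joined by a path of length two.

Each old edge has now been cut into *links*, each running between two arcs. For every link, subdivide its two arcs by four consecutive vertices each, $a_1,\dots,a_4$ and $b_1,\dots,b_4$. Replace the link by four parallel paths $a_ic_ib_i$. This is the exclusive-or gadget of [9]. The result is a simple periodic plane graph $G$. Let $G_z$ be obtained by deleting the sites whose bits are zero.

*Step 4: edge sets and solutions.* Let $H$ be a set of edges of $G_z$ that has no $6$-cycle and gives every vertex degree two. It contains both edges at every $c_i$, and all edges joining consecutive gadgets. Each subdivision vertex therefore has exactly one edge of $H$ along its arc. The edges of an arc alternate in and out of $H$, and their number is odd. Call the arc *used* if its two end edges are in $H$.

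Exactly one arc of each link is used. Indeed, if both were used, $H$ would contain the cycle $a_2a_3c_3b_3b_2c_2$. If neither were used, it would contain $a_1a_2c_2b_2b_1c_1$. The degree condition shows that exactly one of two parallel arcs is used. In a fan, counting degrees at $v_0,\dots,v_r$ gives

$$2(r+1)=2+2\,\#\{\text{used arcs}\}+2\cdot\mathbb 1(\text{hub present}).$$

Thus one arc of the fan is unused if the hub is present, and none otherwise.

Give a variable the value $1$ when the first edge of its linked arc belongs to $H$. Following the links through the crossings, we see that the corresponding arc of a fan is unused exactly when the variable equals $1$. Hence all equations hold. This argument is local: to verify the equations of one cell, it needs the degree condition only within a bounded distance of that cell.

Conversely, a solution of all the equations prescribes the used arcs by these same rules. Follow each street along its used arcs, bypassing the unused arc of a fan through the hub. At each link of a used arc, take the route

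$$a_1c_1b_1b_2c_2a_2a_3c_3b_3b_4c_4a_4.$$

This partitions the vertices of $G_z$ into two-way infinite paths.

*Step 5: Euclidean distances.* We extend $G$ to a periodic triangulation in which it is an induced subgraph. First add paths with new interior vertices until all faces on the torus are discs. In a face with boundary walk $v_1,\dots,v_l$, insert a new cycle $u_1,\dots,u_l$ and a new centre. Join $u_i$ to $v_i$, to $v_{i+1}$ and to the centre. The lifted triangulation is simple, so its quotient by a sufficiently coarse sublattice is simplicial.

Apply Theorem 3. Place each vertex $v$ of $G$ at the centre of its disc, and let $r_v$ be the radius. By periodicity the radii are bounded, and

$$\|u-v\|=r_u+r_v\ \text{ if }uv\in G,\qquad \|u-v\|\ge r_u+r_v+c\ \text{ for all other }u\ne v. \tag{8}$$

Assign the vertices to cells periodically, with each site assigned to its own cell. The vertices of cell $i\in\mathbb Z^2$ lie within a bounded distance of $Bi$, for a fixed invertible matrix $B$. Let $F$ be the vertices of the window other than the sites. The bounds on cardinality and diameter follow.

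*Step 6: the two inequalities.* Suppose that an optimal tour of $X_z$ has $q$ edges outside $G$. By (8), its length is at least $\Lambda(z)+cq$. Its remaining edges contain no $6$-cycle and give degree two to all but at most $2q$ points of $X_z$. By Step 4, they define wire bits satisfying every cell that is not within a bounded distance of those points or of the window boundary. Thus $\operatorname{viol}(z)\le C(q+L)$, which proves statement 1.

If $\operatorname{viol}(z)=0$, restrict the infinite paths of Step 4 to the window. This covers $X_z$ by disjoint paths of total length at most $\Lambda(z)$. Their endpoints belong to cells within a bounded distance of the window boundary, so a closed curve of length $O(L)$ passes through them all. Add this curve, and add its alternate segments between vertices of odd degree. The result is connected and Eulerian, so $\mathsf{TSP}(X_z)\le\Lambda(z)+CL$. Every site is within a bounded distance of $F$, so changing one bit changes both $\mathsf{TSP}(X_z)$ and $\Lambda(z)$ by $O(1)$. This proves statement 2. □

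### 4.2 Hiding a parity from the sample

The parity of $k$ sites, each holding zero or one customer, can be hidden from a $p$-sample up to a total variation distance of $p^k$. For small $p$ we need the stronger bound $e^{-ck/p}$. We obtain it by occasionally putting several customers at a site.

For a signed measure on $\mathbb Z_{\ge0}^k$, let $\|\cdot\|_1$ be the sum of the absolute values of its masses. Let $\Theta$ be the linear map taking the law of a vector of multiplicities to the law of its $p$-sample. It acts coordinatewise and does not increase $\|\cdot\|_1$. For $k=1$ we identify measures with their generating functions. The norm is then submultiplicative, and $(\Theta f)(\zeta)=f(1-p+p\zeta)$. Set $\alpha(\zeta)=(1-\zeta)/2$.

**Lemma 9.** *There is a real power series $\eta=\sum_j\eta_j\zeta^j$ such that $\sum_j\eta_j=0$, $\sum_jj|\eta_j|<\infty$, $\|\eta-\alpha\|_1\le1/32$, and $\|\Theta\eta\|_1\le Ce^{-c/p}$ for all $0<p\le1$.*

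*Proof.* See Section B of the supplement. □

**Lemma 10.** *For all $k\ge C$ and $0<p\le1/2$ there are probability measures $\pi_0,\pi_1$ on $\mathbb Z_{\ge0}^k$ such that:*

1. *With probability at least $1-2^{2-k}$, a draw from $\pi_b$ is a $0/1$ vector of parity $b$.*
2. *The expected coordinate sum under either measure is at most $8k$.*
3. *The total variation distance between $\Theta\pi_0$ and $\Theta\pi_1$ is at most $e^{-ck/p}$.*

*Proof.* The measure $\alpha^{\otimes k}$ gives mass $2^{-k}$ to each even $0/1$ vector and $-2^{-k}$ to each odd one. We construct a signed measure $\sigma$ of total mass zero with

$$\|\sigma-\alpha^{\otimes k}\|_1\le2^{-k},\qquad\sum_y(y_1+\dots+y_k)|\sigma(y)|\le2k,\qquad\|\Theta\sigma\|_1\le e^{-ck/p}. \tag{9}$$

Let $p_0$ be a small constant. If $p>p_0$, take $\sigma=\alpha^{\otimes k}$, for which $\|\Theta\sigma\|_1=p^k\le2^{-k}$.

If $p\le p_0$, we use a truncation in the spirit of robust polynomials [21]. Expand $\alpha^{\otimes k}=(\eta+(\alpha-\eta))^{\otimes k}$ into $2^k$ products. Let $\sigma$ be the sum of those with at least $k/2$ factors $\eta$; each of these has total mass zero. Since $\|\eta\|_1\le2$, every omitted product has norm at most $(2/32)^{k/2}=4^{-k}$ and absolute first moment at most $Ck4^{-k}$. This gives the first two bounds in (9). For $p_0$ small enough,

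$$\|\Theta\sigma\|_1\le2^k\|\Theta\eta\|_1^{k/2}\le e^{-ck/p}.$$

In either case, the positive and negative parts of $\sigma$ have a common mass $s\ge1/4$. Put $\pi_0=\sigma^+/s$ and $\pi_1=\sigma^-/s$. Outside the even $0/1$ vectors we have $\sigma^+\le|\sigma-\alpha^{\otimes k}|$, and likewise for $\sigma^-$ outside the odd ones. The three statements now follow from the three bounds in (9), after decreasing $c$. □

### 4.3 Proof of Theorem 7

Let $k$ be the least multiple of $6$ with $k\ge k_1\sqrt{1+p\log N}$, where $k_1$ is a large constant. Let $L$ be the largest multiple of $k$ with $L\le c_1\sqrt N$, where $c_1$ is a small constant. Take the matrix of Theorem 4 and append zero columns to obtain a $k\times k$ matrix $A$.

*The program.* Divide the window into $k\times k$ blocks. In each block, set $a=A_{ij}$ in row $i$ and column $j$. Set $f_{\mathsf w}=1$ in the first column, $f_{\mathsf e}=1$ in the last column and $f_{\mathsf n}=1$ in the top row, with these bits zero elsewhere. Only the bits $y_{ij}$ remain to be chosen. Let $u\in\mathbb F_2^k$ list their row parities in a given block.

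If $u=Ax$, the block can be satisfied by sending $x_j$ up column $j$ and partial sums along the rows. Such choices in neighbouring blocks are compatible, because shared horizontal wires are zero and the north wires of a top row are unconstrained.

Conversely, suppose that some wire bits leave $q$ cells of the block unsatisfied. Let $x_j$ be the south wire bit at the bottom of column $j$. Then $u_i=(Ax)_i$, unless an unsatisfied cell lies in row $i$ or in a column $j$ with $A_{ij}=1$. Each unsatisfied cell affects at most seven rows, so in Hamming distance

$$\operatorname{dist}(u,\operatorname{im}A)\le7q. \tag{10}$$

*Two random populations.* Independently in each block, choose a label $b\in\mathbb F_2^k$. Under hypothesis $H_0$ it is uniform on $\operatorname{im}A$, and under $H_1$ it is uniform on $\mathbb F_2^k$. Given the labels, draw the multiplicities of the $k$ sites $y_{i1},\dots,y_{ik}$ from $\pi_{b_i}$, independently for each row of each block. Place one customer at each point of $F$ and at each site whose bit was fixed to $1$. Let $z$ record the occupied sites. The population has tour length $\mathsf{TSP}(X_z)$.

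By Lemma 10 and Markov's inequality, there are at most $CL^2$ customers with probability at least $0.99$. We choose $c_1$ so that this is at most $N$.

*The samples are indistinguishable.* Let $\theta=e^{-ck/p}$ be the bound in Lemma 10. There are probability measures $\nu,\nu_0,\nu_1$ with $\Theta\pi_b=(1-\theta)\nu+\theta\nu_b$. The sample of a block can therefore be generated by consulting each label coordinate independently with probability $\theta$. Any $\gamma k$ or fewer coordinates are jointly uniform under both hypotheses, by Theorem 4. Hence the two laws of the sample of a block have total variation distance at most

$$2^k\theta^{\gamma k}=2^ke^{-c\gamma k^2/p}\le N^{-2},$$

provided that $k_1$ is large. The laws of the entire sample have distance at most $1/N$.

*The tour lengths differ.* Each label coordinate is uniform under both hypotheses, so $\Lambda(z)$ has the same mean $\bar\Lambda$ under both. Apart from a constant, it is a sum of $(L/k)^2$ independent terms of size $O(k^2)$. By Chebyshev's inequality, $|\Lambda(z)-\bar\Lambda|\le CLk$ with probability at least $0.99$.

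Call a row of a block *wrong* if $u_i\ne b_i$. This has probability at most $2^{2-k}$. Under $H_0$, with probability at least $0.99$ there are at most $400\cdot2^{-k}L^2/k$ wrong rows. Changing one bit in each makes the program satisfiable, so Lemma 8 gives

$$\mathsf{TSP}(X_z)\le\bar\Lambda+CLk+C2^{-k}L^2/k. \tag{11}$$

The image of $A$ has at most $2^{k/2}$ elements, and a Hamming ball of radius $k/10$ has at most $2^{0.47k}$. Under $H_1$, a block therefore has no wrong row and satisfies $\operatorname{dist}(b,\operatorname{im}A)>k/10$, except with probability at most $k2^{2-k}+2^{-0.03k}\le1/200$. With probability at least $0.99$, at least half of the blocks are of this kind. Then (10) gives $\operatorname{viol}(z)\ge L^2/(140k)$, and

$$\mathsf{TSP}(X_z)\ge\bar\Lambda-CLk+cL^2/k. \tag{12}$$

The constants in (11) and (12) do not depend on $k_1$. Choose $k_1$ large, and then $N_0$ large, noting that $k=O(\sqrt{\log N})$. The two bounds are then separated by at least $cL^2/k$. After scaling the configuration into $\mathcal R$, the separation is $2g$, where $g\ge cL/k\ge c\rho(N,p)$.

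Compare any estimate with the midpoint of the two bounds. This test errs with probability at least $(1-1/N)/2$ under one of the hypotheses. The exceptional events above have total probability at most $0.03$. Under that hypothesis, with probability at least $0.4$, the population has at most $N$ customers and the estimate is wrong by at least $g$. Thus $\mathcal E(N,p)\ge0.4g$. □

## 5 Variations and extensions

### 5.1 Districting

Fix distinct depots $q_1,\dots,q_m\in\mathcal R$. As in [3], a weight vector $\mathbf w$ defines a *power diagram*, which assigns $x$ to the index minimizing $\|x-q_i\|^2-w_i$. We break ties by the lowest index, so the districts $D_i$ are convex and partition $\mathcal R$. Write $W_i=\mathsf{TSP}(X\cap D_i)$. By Lemma 2, the mean of the $W_i$ is always within $12$ of $\mathsf{TSP}(X)/m$, which is therefore the natural target.

**Theorem 11.** *Let $N\ge N_0$ and $0<p\le1/2$. For any distinct depots, weights can be chosen from a $p$-sample so that, whenever $|X|\le N$,*

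$$\mathbf E\max_i\bigl|W_i-\mathsf{TSP}(X)/m\bigr|\le C\rho(N,p).$$

*For the two depots $(0,0)$ and $(1,0)$, every rule for choosing weights makes this expectation at least $c\rho(N,p)$ for some such population.*

*Proof.* We first show that nearly balanced weights exist. Consider the simplex $\{\mathbf w\ge0:\sum_iw_i=3m\}$. Some weight is at least $3$ and squared distances are at most $2$, so a district of weight zero is empty. Let $B_i$ be the closure of the set of weights for which $W_i$ is largest. Every $\mathbf w$ belongs to some $B_i$ with $w_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [14] says that closed sets with this property have a common point $\mathbf w^*$.

Since $X$ is finite, a sufficiently small change of $\mathbf w^*$ can alter $X\cap D_i$ only on the boundary of the closed $i$th power cell. That boundary has length at most $4$, so $W_i$ changes by at most $4+2\sqrt2<7$. Hence all workloads at $\mathbf w^*$ are within $14$ of one another.

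Choose weights minimizing $\max_i\hat T(D_i)-\min_i\hat T(D_i)$, a quantity that takes finitely many values. The true workloads then differ by at most $14+4\sup_D|\hat T(D)-\mathsf{TSP}(X\cap D)|$. Theorem 5 gives the upper bound.

For the lower bound, let $Y$ be a square grid of $\lfloor\sqrt{N/2}\rfloor^2$ points spanning $[2/3,1]^2$, so that $\mathsf{TSP}(Y)\ge c\sqrt N$. Choose a constant $\kappa\le1/3$ such that $\mathsf{TSP}(Z)\le\mathsf{TSP}(Y)$ for all $Z\subseteq[0,\kappa]^2$ with $|Z|\le N/2$. Given a sample of such a $Z$, simulate a sample of $Y$ and apply the rule to $X=Z\cup Y$. The districts are separated by a vertical line, with $D_2$ on the right. Estimate $\mathsf{TSP}(Z)$ by

$$\tilde T=2\,\mathsf{TSP}(Y\cap D_2)-\mathsf{TSP}(Y).$$

If $D_2$ misses $Z$, Lemma 2 gives $\tilde T-\mathsf{TSP}(Z)=W_2-W_1+O(1)$. Otherwise $Y\subseteq D_2$, and $0\le\tilde T-\mathsf{TSP}(Z)\le W_2-W_1$ by monotonicity. Thus the worst-case value of $\mathbf E|W_1-W_2|$ is at least $\kappa\,\mathcal E(\lfloor N/2\rfloor,p)-C$, and Theorem 7 applies. □

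### 5.2 Demand drawn from a distribution

Suppose now that we observe $n$ independent draws from an unknown probability measure $\mu$ on $\mathcal R$. We must plan for a fresh population $X'$ of $N$ independent draws. Put $T_N(\mu)=\mathbf E\,\mathsf{TSP}(X')$. Let $n^*(N,\varepsilon)$ be the least $n$ for which some estimator of $T_N(\mu)$ has expected absolute error at most $\varepsilon\sqrt N$ for every $\mu$.

**Theorem 12.** *For $N\ge N_0$ and $1\le n\le N$, the upper bounds of Theorems 5 and 11 are attainable for $X'$, with $p=n/(2N)$. Moreover, for every sufficiently small $\varepsilon>0$ and all $N$ sufficiently large in terms of $\varepsilon$,*

$$\frac{cN}{\varepsilon^2\log^2(1/\varepsilon)\,\log N}\le n^*(N,\varepsilon)\le\frac{CN}{\varepsilon^2\log N}.$$

*Proof.* Regard the observations as the first $n$ of $N$ independent draws, which form a population $X$. Draw $M$ from the binomial law with parameters $N,p$. By exchangeability, the first $M$ draws are a $p$-sample of $X$. Apply Algorithm 1 to them if $M\le n$, and return zero otherwise. The second case has probability at most $e^{-n/6}$, so (5) remains valid.

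Removing a point from $X\cap P$ changes its tour length by at most $2d_i$. Here $d_i$ is the distance to the nearest other point of $X\cap P$, or zero if there is none. The open discs of radii $d_i/2$ are disjoint, so $\sum_id_i^2\le Ch^2$. The Efron–Stein inequality [7] bounds the variance by the expected sum of the squared changes. Hence $\operatorname{Var}\mathsf{TSP}(X\cap P)\le Ch^2$, and

$$\mathbf E\sum_P\bigl|\mathsf{TSP}(X\cap P)-\mathsf{TSP}(X'\cap P)\bigr|\le C/h.$$

Thus (5) holds with $X'$ in place of $X$. Inequality (6) and the districting argument are deterministic, so they apply to $X'$ as well. Jensen's inequality then gives the upper bound on $n^*$.

For the lower bound, suppose that $n$ observations suffice; we may assume $n\ge\sqrt N$. Put

$$\lambda=2\log(1/\varepsilon),\qquad N'=\lfloor N/(2\lambda)\rfloor,\qquad s=2n/N'.$$

If $s>1/2$, the claim holds for large $N$. Otherwise set $p=1-e^{-s}\le s$.

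Given a population $X$ with $|X|\le N'$, add $N'$ customers at the origin, and let $\mu$ be uniform on the enlarged population. Each customer is missed by $N$ draws with probability at most $e^{-\lambda}=\varepsilon^2$. By Lemma 2,

$$|T_N(\mu)-\mathsf{TSP}(X)|\le C\varepsilon\sqrt N+C.$$

From a $p$-sample of $X$, simulate a $p$-sample of the enlarged population. Repeat each sampled customer an independent number of times, with the Poisson law of mean $s$ conditioned to be positive, and shuffle. The result is a Poisson number of independent draws from $\mu$, with mean at least $2n$. There are at least $n$ draws except with probability $e^{-n/4}$, in which case we return zero.

The assumed estimator now shows that $\mathcal E(N',p)\le C\varepsilon\sqrt N$. By Theorem 7, $1+s\log N\ge c/(\lambda\varepsilon^2)$. For small $\varepsilon$ the right side exceeds $2$, so $n=sN'/2\ge cN/(\lambda^2\varepsilon^2\log N)$. □

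### 5.3 Comparison with the Wasserstein estimate

Let $\hat\mu$ be the empirical distribution of $n$ observations, and let $\mathcal D$ be the Wasserstein distance. The estimate of [3] is $\beta\sqrt N\,V(\hat\mu,t)$, where

$$V(\hat\mu,t)=\sup\Bigl\{\iint_{\mathcal R}\sqrt f\,dA:\ f\text{ a density on }\mathcal R,\ \mathcal D(f,\hat\mu)\le t\Bigr\}.$$

**Proposition 13.** *Let $N\ge N_0$ and $n\le cN$, and let $t>0$ be any radius depending only on $n$ and $N$. For some $\mu$, the estimate $\beta\sqrt N\,V(\hat\mu,t)$ of $T_N(\mu)$ has expected absolute error at least $c\sqrt N$.*

*Proof.* Let $d(x)$ be the distance to the nearest observation. The set $\{d\le r\}$ has area at most $\min\{1,\pi nr^2\}$, so $\iint d^{-1}dA\le2\sqrt{\pi n}$. Every feasible $f$ has $\iint fd\,dA\le t$. Cauchy–Schwarz gives $V(\hat\mu,t)^2\le2t\sqrt{\pi n}$, which is Proposition 3 of [17]. Also, $V$ is nonnegative and concave in $t$, hence subadditive.

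Let $\mu_0$ be uniform, and let $\mu_1$ be its rounding to the centres of an $M\times M$ grid, where $M=\lfloor\kappa\sqrt N\rfloor$. The BHH theorem gives $T_N(\mu_0)\ge0.9\beta\sqrt N$. For a small constant $\kappa$, Lemma 2 gives $T_N(\mu_1)\le0.5\beta\sqrt N$.

Coupling the observations by rounding gives $\mathcal D(\hat\mu_0,\hat\mu_1)\le1/M$. The triangle inequality and subadditivity yield

$$|V(\hat\mu_0,t)-V(\hat\mu_1,t)|\le\max_iV(\hat\mu_i,1/M)\le C(n/N)^{1/4}.$$

This is at most $0.2$ when $n\le cN$, so the two expected errors sum to at least $0.2\beta\sqrt N$. □

The distribution here may depend on $N$, so there is no conflict with the consistency theorem of [3].

## 6 Conclusions

For independent sampling at rate $p\le1/2$ in the unit square, the expression (1) governs both the estimation of tour lengths and the balancing of power diagram districts. Uniform accuracy $o(\sqrt N)$ becomes possible once the sample is much larger than $N/\log N$, whereas the Wasserstein estimate with a preset radius needs order $N$ observations.

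Our guarantees are additive and worst-case. The constants in Algorithm 1 are far too large for problems of the size considered in [3], and we make no claim about its practical performance. We leave open whether the factor $\log^2(1/\varepsilon)$ in Theorem 12 can be removed, and what relative accuracy is possible for clustered populations whose tours are much shorter than $\sqrt N$.

## Supplement

### A Proof of statement 3 of Lemma 2

Take an optimal tour of $A$. Unless it lies entirely in the interior of $D_i$, its part in that interior consists of paths ending on $\partial D_i$. Add $\partial D_i$ and its alternate segments between vertices of odd degree. This gives a connected Eulerian graph covering $A\cap D_i$, at an extra cost of at most $2\operatorname{per}(D_i)$. Summing over $i$ proves one inequality.

For the other, take an optimal tour of each nonempty $A\cap D_i$. Join it to $\partial D_i$ by a doubled segment of total length at most $\operatorname{per}(D_i)$. Add two copies of every boundary. The union of the boundaries is connected, so the result is a connected Eulerian graph covering $A$. The extra cost is at most $3\sum_i\operatorname{per}(D_i)$. □

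### B Proof of Lemma 9

We use the observation, exploited in [16, 20], that sampling restricts a generating function to a small disc tangent to the unit circle at $1$. Set $r=1-1/448$ and

$$u(\zeta)=\frac{1-\zeta}{1-r\zeta}=1-\frac{(1-r)\zeta}{1-r\zeta}.$$

Then $\|u\|_1=2$ and $\alpha(u-1)=-(1-r)\zeta u/2$. Consequently $f=\alpha u^3$ satisfies

$$\|f-\alpha\|_1\le(1-r)(1+2+4)=1/64.$$

For $0<\kappa\le1$, define

$$I(\zeta)=\exp\Bigl(-\kappa\,\frac{1+\zeta}{1-\zeta}\Bigr),\qquad\eta=fI.$$

In the open unit disc we have $|I|\le1$, $|I'|\le2|I|\,|1-\zeta|^{-2}$ and $|I''|\le12|I|\,|1-\zeta|^{-4}$. The function $f$ is analytic near the closed disc and has a zero of order four at $1$. Therefore, uniformly in $\kappa$,

$$|\eta|+|\eta'|+|\eta''|\le C|I|\le C. \tag{13}$$

Parseval's identity gives $\sum_jj^4\eta_j^2\le C$, and Cauchy–Schwarz gives $\sum_{j\ge J}j|\eta_j|\le C/\sqrt J$ for $J\ge1$. As $\kappa\to0$, each coefficient of $\eta$ converges to that of $f$. The uniform tail bound then implies $\|\eta-f\|_1\to0$. Fix $\kappa$ so that this norm is at most $1/64$. Since $\eta(\zeta)\to0$ as $\zeta\uparrow1$, the coefficients sum to zero.

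Finally, if $|\zeta|<1$ and $\xi=1-p+p\zeta$, then

$$\operatorname{Re}\frac{1+\xi}{1-\xi}=\frac2p\operatorname{Re}\frac1{1-\zeta}-1\ge\frac1p-1.$$

By (13), both $\Theta\eta$ and its derivative are bounded by $Ce^{-\kappa/p}$ in the unit disc. Parseval's identity and Cauchy–Schwarz now give $\|\Theta\eta\|_1\le Ce^{-\kappa/p}$. □
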